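# Sharp Error Bounds for Neural Networks with Free and Fixed Knots

Claude

*Autonomous unpublished manuscript*

We determine how fast functions with an integral representation can be approximated in $W^{m,r}(\Omega)$ by networks with $n$ units, if the activation function has $k$ derivatives in $L^q$ with respect to its $p$ parameters and $k>p/q$. For $q\ge2$ and $r<\infty$ the rate $n^{-k/p}$ of Burger and Neubauer improves to $n^{-1/2-k/p}$, even for representations by measures. We also find the exact exponent for knots that do not depend on the target function, and we show that for $2<r<\infty$ linear coefficient rules lose a power of $n$. All exponents are proved to be optimal, and the results are applied to perceptrons.

*Key Words:* neural networks; error bounds; optimal knots; column selection.

## 1. INTRODUCTION

This paper is concerned with the accuracy that networks with one hidden layer,

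$$f_n(x)=\sum_{j=1}^n c_j\phi(x,t_j),\qquad c_j\in\mathbb R,\quad t_j\in P, \tag{1}$$

can reach for functions of the form

$$f(x)=Kh(x):=\int_P\phi(x,t)\,h(dt). \tag{2}$$

Here $P\subset\mathbb R^p$ is a compact rectangle and $h$ is a finite signed measure, which we identify with its density if it has one. The error is measured in $X=W^{m,r}(\Omega)$, where $\Omega\subset\mathbb R^d$ is any domain. Smoothness in $t$ is described by a space $Y$ of functions on $P$ and the norm

$$\|\phi\|_{W^{m,r}(\Omega,Y)}:=\Big(\sum_{|\alpha|\le m}\int_\Omega\|\partial_x^\alpha\phi(x,\cdot)\|_Y^r\,dx\Big)^{1/r},$$

with the usual change for $r=\infty$.

The main result of Burger and Neubauer [6, Theorem 2.2] is the rate

$$\inf_{c_j,t_j}\|f-f_n\|_X=\mathcal O(n^{-k/p}) \tag{3}$$

for $Y=H^k(P)$, $k>p/2$, $h\in L^2(P)$, and for $Y=C^k(P)$, $h\in L^1(P)$. Their knots $t_j$ form a uniform grid. They left open whether better knots yield an additional dimension-independent factor such as $n^{-1/2}$.

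Such a factor is known under Hölder conditions. Extending work of Makovoz [15], Siegel and Xu [18] proved the rate $n^{-1/2-k/p}$ if $t\mapsto\phi(\cdot,t)$ has Hölder smoothness $k$ with values in a space of type 2. This covers $Y=C^k(P)$ for $2\le r<\infty$. For $Y=H^k(P)$, however, one has in general no more than Hölder smoothness $k-p/2$, so their theorem gives nothing better than (3). Uniform estimates under further assumptions on $\phi$ are given in [16, 17]. In all these results the knots depend on $f$.

Knots that are independent of $f$ were studied in [13] for powers of the ReLU function in Hilbert norms. This problem is dual to sampling recovery (see [10], and [19] for kernels of mixed smoothness). For $Y=H^k(P)$ and $r=2$, the factor $n^{-1/2}$ can be deduced from general Hilbert space results: from [8] for fixed knots and $h\in L^2(P)$, and from [12] for free knots.

We treat $Y=W^{k,q}(P)$ and $h\in L^s(P)$ for all $1\le q,r,s\le\infty$. Let $\Phi$ be the unit ball of $W^{m,r}(\Omega,Y)$ and $U_s$ that of $L^s(P)$. In $U_1$ we admit all measures of total variation at most one. We distinguish free knots, fixed knots, and fixed knots with linear coefficient functionals:

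$$\begin{aligned}
E_n^{\rm free}&:=\sup_{\phi\in\Phi}\ \sup_{h\in U_s}\ \inf_{t_j,c_j}\|Kh-f_n\|_X,\\
E_n^{\rm fix}&:=\sup_{\phi\in\Phi}\ \inf_{t_j}\ \sup_{h\in U_s}\ \inf_{c_j}\|Kh-f_n\|_X,\\
E_n^{\rm lin}&:=\sup_{\phi\in\Phi}\ \inf_{t_j,\ c_j(\cdot)\text{ linear}}\ \sup_{h\in U_s}\|Kh-f_n\|_X .
\end{aligned}$$

Put $\bar r:=\max\{2,r\}$. For $Y=H^k(P)$, $k>p/2$, and $r<\infty$, our results read

$$E_n^{\rm free}\asymp n^{-\frac kp-\frac12},\qquad
E_n^{\rm fix}\asymp n^{-\frac kp-\frac12+(\frac1s-\frac1{\bar r})_+},\qquad
E_n^{\rm lin}\asymp n^{-\frac kp-\frac1{\bar r}}\quad(s\ge2).$$

Thus (3) improves by the full factor $n^{-1/2}$ for every finite $r$, under a weaker condition on $h$. One set of knots achieves this for all $h\in U_s$ if and only if $s\ge\bar r$. For $r=\infty$ the rate (3) cannot be improved.

For general $q$ we obtain the exact order of $E_n^{\rm free}$ and the exact exponent of $E_n^{\rm fix}$. In part of the parameter range a logarithmic gap remains for $E_n^{\rm fix}$, and we show that a logarithm is sometimes necessary. The upper bounds are proved in the next section and the lower bounds in Section 3. Section 4 deals with perceptrons.

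## 2. ERROR BOUNDS

Throughout, $Y=W^{k,q}(P)$ with $k\in\mathbb N$ and $\eta:=k/p-1/q>0$. After an affine change of variables, $P=[0,1]^p$. Constants $C,c>0$ depend only on $k,p,q,r,s$. We write $|\cdot|_q$ for the $\ell^q$-norm, $s'$ for the conjugate exponent, and $\varepsilon_i$ for independent random signs. The rates are expressed by

$$\gamma:=\begin{cases}\min\{\frac12,1-\frac1q\},&r<\infty,\\0,&r=\infty,\end{cases}\qquad
\gamma_*:=1-\frac1s-\Big(\frac1q-\frac1r\Big)_+,\qquad \bar\gamma:=\min\{\gamma,\gamma_*\}.$$

Identifying a function with the family of its derivatives, we regard $X$ as a subspace of $L^r(Z)$, where $Z:=\Omega\times\{\alpha:|\alpha|\le m\}$, and denote its norm by $\|\cdot\|_r$. For $\xi=(\xi_1,\dots,\xi_M)$ with $\xi_i\in L^r$ we have

$$\mathbb E\Big\|\sum_{i=1}^M\varepsilon_i\xi_i\Big\|_r\le CM^{1-\frac1q-\gamma}\,\big\||\xi|_q\big\|_r. \tag{4}$$

For $r<\infty$ this follows from Khintchine's inequality and $|\xi|_2\le M^{(1/2-1/q)_+}|\xi|_q$. For $r=\infty$ it is Hölder's inequality.

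Let $\mathcal D_l$, $l\ge0$, be the nested partitions of $P$ into $2^{lp}$ disjoint dyadic cubes. For such a cube $Q$, let $I_Qu$ be the polynomial of degree $k$ in each variable that interpolates $u$ on the equidistant grid of $\overline Q$. Put $\rho_Q(u):=\sup_Q|u-I_Qu|$. The finite-element estimate $\rho_Q(u)\le C|Q|^\eta|u|_{W^{k,q}(Q)}$ (see [7, Section 3.1]) and Sobolev's embedding give

$$\big|(\rho_Q(u))_{Q\in\mathcal D_l}\big|_q\le C2^{-lp\eta}\|u\|_Y,\qquad \sup_P|u|\le C\|u\|_Y. \tag{5}$$

Interpolation of $\phi$ always refers to the variable $t$. In the upper bounds it suffices to construct networks with $Cn$ knots, since this affects only the constants.

**Theorem 2.1.** *Let $\phi\in\Phi$ and $h\in U_1$. For every $n$ there is a network (1) with $\sum_j|c_j|\le C$ and*

$$\|Kh-f_n\|_{W^{m,r}(\Omega)}\le Cn^{-\frac kp-\gamma}.$$

*Proof.* We may assume $|h|(P)=1$. Put $\beta:=\eta/2$. Starting with $P$, we split a cube $Q$ into its $2^p$ children whenever

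$$|Q|^\beta\big(|h|(Q)+|Q|\big)>n^{-1-\beta}.$$

At most $\min\{V^{-1},2V^\beta n^{1+\beta}\}$ cubes of volume $V$ are split. Summation over $V=2^{-lp}$ shows that the process ends with a partition $\mathcal Q$ into at most $Cn$ cubes. These satisfy

$$|Q|\le n^{-1},\qquad |Q|^\beta\big(1+n|h|(Q)\big)\le2n^{-\beta}. \tag{6}$$

Let $b_Q(z):=|Q|^{-\beta}\rho_Q(\phi(z,\cdot))$ for $Q\in\mathcal Q$. Applying (5) on each level with $2^{lp}\ge n$ and summing, we get

$$|b(z)|_q\le Cn^{-\beta}\|\phi(z,\cdot)\|_Y. \tag{7}$$

Define $R(\cdot,t):=(\phi-I_Q\phi)(\cdot,t)$ for $t\in Q\in\mathcal Q$, and

$$g_0:=\int_P(\phi-R)(\cdot,t)\,h(dt).$$

Then $g_0$ is a network with at most $Cn$ knots, and each $R(\cdot,t)$ is a network with at most $C$ knots. In both cases the absolute values of the coefficients sum to at most $C$.

If $r=\infty$, then (6), (7), and Hölder's inequality already give

$$|Kh-g_0|\le\sum_{Q\in\mathcal Q}|h|(Q)|Q|^\beta b_Q\le Cn^{-1-\beta}n^{1-\frac1q}n^{-\beta}=Cn^{-\frac kp}.$$

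If $r<\infty$, we draw $t_1,\dots,t_n$ independently from $|h|$ and set

$$g:=g_0+\frac1n\sum_{j=1}^n\frac{dh}{d|h|}(t_j)\,R(\cdot,t_j),\qquad W(z):=\big|(R(z,t_j))_{j\le n}\big|_q .$$

Since $\mathbb Eg=Kh$, symmetrization and (4) yield

$$\mathbb E\|Kh-g\|_r\le Cn^{-\frac1q-\gamma}\,\mathbb E\|W\|_r. \tag{8}$$

For $q=\infty$ we have $W\le n^{-\beta}|b|_\infty$. For $q<\infty$, let $v:=\max\{q,r\}$, and let $\nu_Q$ be the number of indices $j$ with $t_j\in Q$. Then

$$W^q\le\sum_{Q\in\mathcal Q}(\nu_Q|Q|^\beta b_Q)^q.$$

The binomial variable $\nu_Q$ satisfies $(\mathbb E\nu_Q^v)^{1/v}\le C(1+n|h|(Q))$. Minkowski's inequality in $L^{v/q}$ and (6) therefore give

$$(\mathbb EW(z)^v)^{1/v}\le Cn^{-\beta}|b(z)|_q .$$

In both cases (7), Jensen's inequality, and Fubini's theorem imply $\mathbb E\|W\|_r\le Cn^{-\eta}$. By (8), some realization of $g$ has the required accuracy. ∎

*Remark 2.1.* Sampling the remainder of an interpolation by Maurey's method is the idea of [18], and the adaptive partition is that of Birman and Solomyak [3]. The gain comes from estimating the sampled remainders jointly in $\ell^q$ for each $z$, instead of bounding each of them in $X$.

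We next look for knots that serve all $h$ at once. This leads to a finite selection problem. For elements $\xi_1,\dots,\xi_N$ of a normed space and $S\subset\{1,\dots,N\}$, put

$$Aa:=\sum_ia_i\xi_i,\qquad V_S:=\operatorname{span}\{\xi_i:i\in S\},\qquad F:=\{(g(\xi_i))_{i\le N}:\|g\|\le1\},$$

where $g$ runs through the dual space. By the Hahn–Banach theorem,

$$\Delta_s(S):=\sup_{|a|_s\le1}\operatorname{dist}(Aa,V_S)=\sup\{|y|_{s'}:y\in F,\ y|_S=0\}. \tag{9}$$

In the following four statements $1\le n\le N$.

**Lemma 2.1.** *Let $s>1$ and $0<\lambda\le1$, and suppose that $\mathbb E\|\sum_{i\in I}\varepsilon_i\xi_i\|\le B|I|^\lambda$ for all index sets $I$. Then there is a set $S$ with $|S|\le n$ and*

$$\Delta_s(S)\le C_{\lambda,s}B\,(N/n)^{1/s'}n^{(\lambda-1/s)_+}\Lambda^3,$$

*where $\Lambda=\log(eN/n)$ if $\lambda>1/s$, and $\Lambda=\log(eN)$ otherwise.*

*Proof.* Fix $D\in\{1,\dots,n\}$ and put $\tau_D:=2BD^{\lambda-1}$. We say that $G\subset F$ shatters $I$ if for each $J\subset I$ some $y\in G$ satisfies $y_i>\tau_D$ on $J$ and $y_i=0$ on $I\setminus J$. Let $\operatorname{sh}(G)$ be the number of sets shattered by $G$. It is at least one if $G\ne\emptyset$.

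If $F$ shattered a set $I$ of size $D$, the choice $J=\{i\in I:\varepsilon_i=1\}$ would give

$$\mathbb E\Big\|\sum_{i\in I}\varepsilon_i\xi_i\Big\|>\tau_DD/2=BD^\lambda,$$

which is excluded. Hence $\operatorname{sh}(F)\le(eN/D)^D$.

Let $G_i^0:=\{y\in G:y_i=0\}$ and $G_i^1:=\{y\in G:y_i>\tau_D\}$. A set $I$ shattered by one of these classes does not contain $i$. If both shatter $I$, then $G$ also shatters $I\cup\{i\}$. Thus

$$\operatorname{sh}(G_i^0)+\operatorname{sh}(G_i^1)\le\operatorname{sh}(G). \tag{10}$$

To $y\in F$ we assign bits $b_1,\dots,b_N$ successively, starting with $G=F$. At step $i$, choose $b\in\{0,1\}$ maximizing $\operatorname{sh}(G_i^b)$, with $b=0$ in case of a tie. If $y\in G_i^{1-b}$, we call the step a correction, set $b_i=1-b$, and replace $G$ by $G_i^{1-b}$. Otherwise we set $b_i=b$.

The set $T(y):=\{i:b_i=1\}$ is determined by the positions of the corrections, and

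$$\{i:y_i>\tau_D\}\subset T(y)\subset\{i:y_i\ne0\}.$$

Since $y$ stays in $G$, (10) allows at most $D_1:=D\log_2(eN/D)$ corrections. The number of different sets $T(y)$ is therefore at most $(eN/D)^{D_1}\le e^{\ell_D}$, where $\ell_D:=2D\log^2(eN/D)$.

Let $S$ consist of $n$ independent uniform indices. It misses a given set of size at least $2(N/n)\ell_D$ with probability at most $e^{-2\ell_D}$. Since $\sum_De^{-\ell_D}<1$, some $S$ meets all sets $T(y)$ of at least this size, for all $D$ simultaneously. If $y\in F$ vanishes on $S$, then $S$ misses $T(y)$ and $T(-y)$. Consequently,

$$\#\{i:|y_i|>\tau_D\}\le8(N/n)D\log^2(eN/D),\qquad D=1,\dots,n.$$

Let $2^L\le n<2^{L+1}$. We have $|y_i|\le B\le\tau_1$ and $\tau_D\le2\tau_{2D}$. Grouping the entries by the thresholds $\tau_{2^j}$ gives

$$\begin{aligned}
|y|_{s'}^{s'}&\le N\tau_{2^L}^{s'}+\sum_{j=1}^L(2\tau_{2^j})^{s'}\#\{i:|y_i|>\tau_{2^j}\}\\
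&\le C_sB^{s'}\frac Nn\sum_{j=0}^L2^{js'(\lambda-1/s)}\log^2(eN2^{-j}).
\end{aligned}$$

If $\lambda>1/s$, the sum is bounded by a constant times its last term. Otherwise it is at most $C\log^3(eN)$. Now use (9). ∎

The next two lemmas remove the factor $\log(eN)$ in important cases.

**Lemma 2.2.** *If the $\xi_i$ lie in a Hilbert space and $\sum_i\|\xi_i\|^2\le1$, then $\Delta_2(S)\le(2/n)^{1/2}$ for some $S$ with $|S|\le n$.*

*Proof.* We work in the span of the $\xi_i$ and may assume that $G:=\sum_i\xi_i\xi_i^T\ne0$. Suppose that $M$ is positive definite and $\operatorname{tr}(GM^{-1})\le1$. Then $G\preceq M$, so $M_1:=M-G/2\succeq M/2$. The eigenvalues $\mu_j$ of $M_1^{-1/2}GM_1^{-1/2}$ satisfy $\sum_j\mu_j\le2$, and

$$\operatorname{tr}(GM_1^{-1})-\operatorname{tr}(GM^{-1})=\sum_j\Big(\mu_j-\frac{\mu_j}{1+\mu_j/2}\Big)<\frac12\sum_j\mu_j^2 .$$

By the Sherman–Morrison formula, adding $w\xi_i\xi_i^T$ with $w>0$ to $M_1$ lowers $\operatorname{tr}(GM_1^{-1})$ by

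$$\frac{\xi_i^TM_1^{-1}GM_1^{-1}\xi_i}{w^{-1}+\xi_i^TM_1^{-1}\xi_i}.$$

Summed over $i$, the numerators give $\sum_j\mu_j^2$ and the denominators give at most $N/w+2$. Hence, for large $w$ and a suitable $i$, the matrix $M-G/2+w\xi_i\xi_i^T$ again has both properties of $M$.

Starting from the identity, we obtain after $n$ steps

$$\tfrac n2G\preceq\operatorname{Id}+\sum_{i\in S}w_i\xi_i\xi_i^T,\qquad |S|\le n.$$

For $g\perp V_S$ this gives $\sum_i\langle g,\xi_i\rangle^2\le2\|g\|^2/n$, and (9) applies. ∎

**Lemma 2.3.** *Let $2<r<\infty$, let $\mu$ be a probability measure, and let $|\xi|_2\le1$ almost everywhere. Then in $L^r(\mu)$ we have $\Delta_r(S)\le CN^{1/r'}/n$ for some $S$ with $|S|\le4n$.*

*Proof.* Put $\theta:=n/N$. We first use the norm

$$\|u\|_*:=\theta^{-1/2}\|u\|_2+\theta^{-1/(2r)}\|u\|_{2r}$$

and the corresponding set $F$. Let $\delta_i\in\{0,1\}$ be independent with mean $\theta$. Since $\sum_i\delta_i\xi_i^2\le1$, Khintchine's inequality gives, for $v\in\{2,2r\}$,

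$$\mathbb E\Big\|\sum_i\varepsilon_i\delta_i\xi_i\Big\|_v^v\le C\,\mathbb E\int\sum_i\delta_i\xi_i^2\,d\mu\le C\theta .$$

By the contraction principle [11, Theorem 4.12], replacing $y_i$ by $|y_i|$ increases $\mathbb E\sup_y|\sum_i\varepsilon_iy_i|$ by at most a factor of two, for any bounded set of vectors $y$. Together with symmetrization this yields

$$\mathbb E\sup_{y\in F}\sum_i(\theta-\delta_i)|y_i|\le4\,\mathbb E\Big\|\sum_i\varepsilon_i\delta_i\xi_i\Big\|_*\le C.$$

The supremum is nonnegative. By Markov's inequality and (9), some realization $S_0=\{i:\delta_i=1\}$ satisfies $|S_0|\le2n$ and $\Delta_\infty(S_0)<\Theta:=C/\theta$ in the norm $\|\cdot\|_*$. Thus for each $a$ with $|a|_\infty\le1$ there is a $u\in Aa+V_{S_0}$ with

$$\Psi(u):=N\int\big(|u/\Theta|^2+|u/\Theta|^{2r}\big)\,d\mu\le2n. \tag{11}$$

Call a vector $a$ with $|a|_\infty\le1$ bad if $\Psi(u)>|\operatorname{supp}a|$ for all $u\in Aa+V_{S_0}$. Take a maximal family $a^1,\dots,a^J$ of bad vectors with disjoint supports, and let $S_1$ be the union of these supports.

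For each sign vector $\varepsilon$, choose $u_\varepsilon$ as in (11) for $a=\sum_j\varepsilon_ja^j$. Then $u_j:=\mathbb E(\varepsilon_ju_\varepsilon)$ lies in $Aa^j+V_{S_0}$. The inequalities of Bessel and Jensen give, pointwise,

$$\sum_j|u_j|^v\le\Big(\sum_j|u_j|^2\Big)^{v/2}\le\mathbb E|u_\varepsilon|^v,\qquad v\in\{2,2r\}.$$

Therefore $|S_1|\le\sum_j\Psi(u_j)\le2n$. We put $S:=S_0\cup S_1$.

We need the following inequality for finitely supported real sequences:

$$\Big|\sum_{j\in\mathbb Z}2^jz_j\Big|^r\le C\sum_{j\in\mathbb Z}2^{jr}\big(|z_j|^2+|z_j|^{2r}\big). \tag{12}$$

To prove it, write the sum on the right as $T^r$. Then

$$2^j|z_j|\le T\min\{(2^j/T)^{1-r/2},(2^j/T)^{1/2}\},$$

and these bounds sum to at most $CT$, because $r>2$.

Now let $a\in\mathbb R^N$. To estimate $\operatorname{dist}(Aa,V_S)$ we may assume $a|_S=0$. Write $a=\sum_j2^jb^j$, where $2^jb^j$ is the restriction of $a$ to $\{i:2^{j-1}<|a_i|\le2^j\}$. By maximality no $b^j$ is bad, so there are $w_j\in Ab^j+V_S$ with $\Psi(w_j)\le|\operatorname{supp}b^j|$. Integrating (12) with $z_j=w_j/\Theta$, we find

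$$N\Big\|\sum_j2^jw_j\Big\|_r^r\le C\Theta^r\sum_j2^{jr}|\operatorname{supp}b^j|\le C\Theta^r|a|_r^r .$$

Hence $\Delta_r(S)\le C\Theta N^{-1/r}\le CN^{1/r'}/n$. ∎

Our bound for fixed knots will be free of logarithms under the condition

$$\gamma_*>\gamma,\quad\text{or}\quad s=1,\quad\text{or}\quad r=\infty,\quad\text{or}\quad\min\{q,r\}\le2\le\max\{q,r\}. \tag{13}$$

It always holds for $q=2$.

**Proposition 2.1.** *Let $\xi_1,\dots,\xi_N\in L^r(Z)$ with $\||\xi|_q\|_r\le1$.*

(i) *There is a set $S$ with $|S|\le5n$ and*

$$\Delta_s(S)\le CN^{1/s'}n^{-1/q-\bar\gamma}\Lambda^3,$$

*where $\Lambda=\log(eN/n)$ if (13) holds, and $\Lambda=\log(eN)$ otherwise.*

(ii) *If $q\ge2$, there are a set $S$ with $|S|\le n$ and a linear map $\Pi$ of $\mathbb R^N$ into the vectors supported in $S$ such that*

$$\|A(a-\Pi a)\|_r\le2N^{1-1/q-1/\bar r}n^{-1/2}|a|_2 .$$

*Proof.* We may assume that the measure is a probability measure $\mu$ and that $|\xi|_q\le1$ almost everywhere. For $r=\infty$, take any equivalent probability measure. For $r<\infty$, put $W:=|\xi|_q$, take $d\mu=(W/\|W\|_r)^r\,dz$, and replace $\xi_i$ by $\|W\|_r\xi_i/W$. This preserves the norm of every $Aa$.

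(i) If $r=\infty$, then $1/q+\bar\gamma=\min\{1/q,1/s'\}$. The assertion follows from $\Delta_s(\emptyset)\le N^{(1/s'-1/q)_+}$ and $n\le N$.

Let $r<\infty$ and $v:=\max\{q,r\}$. If $q<\infty$, at most $n$ indices satisfy $\int|\xi_i|^q\,d\mu>1/n$. We include them in $S$ and replace the corresponding $\xi_i$ by zero. Since $|\xi|_q\le1$, we then have, also for $q=\infty$,

$$\big\||(\xi_i)_{i\in I}|_q\big\|_r\le\big\||(\xi_i)_{i\in I}|_q\big\|_v\le(|I|/n)^{1/v}\qquad(I\neq\emptyset).$$

In particular $\Delta_1(S)\le n^{-1/v}$. As $\gamma_*=1/s'-1/q+1/v$, this settles the case $s=1$.

For $s>1$, (4) shows that Lemma 2.1 applies with

$$B=Cn^{-1/v},\qquad\lambda=1-\frac1q-\gamma+\frac1v\in(0,1].$$

Since $\lambda-1/s=\gamma_*-\gamma$, we obtain the assertion with $\Lambda=\log(eN)$ in general, and with $\Lambda=\log(eN/n)$ if $\gamma_*>\gamma$.

There remains the last alternative in (13) with $\gamma_*\le\gamma$. Here $\lambda=1/\bar r$ and $s\le\bar r$, and it suffices to show that

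$$\Delta_s(S)\le C(N/n)^{1/s'}n^{-1/v}.$$

We know this for $s=1$. By (9) and Hölder's inequality we therefore need only consider $s=\bar r$. If $r>2$, then $q\le2$ and $v=r$, and the estimate is Lemma 2.3. If $r\le2$, then $v\ge2$ and $|\xi|_2\le N^{1/2-1/v}$. Lemma 2.2, applied in $L^2(\mu)$, gives $\Delta_2(S)\le(2N/n)^{1/2}N^{-1/v}$, which is sufficient.

(ii) After division by $N^{1/2-1/q}$ we have $|\xi|_2\le1$. Apply Lemma 2.2 to the linearly independent vectors

$$\zeta_i:=2^{-1/2}(\xi_i,N^{-1/2}e_i)\in L^2(\mu)\oplus\mathbb R^N,$$

where the $e_i$ are the unit vectors. Let $\Pi a$ be the coefficient vector of the orthogonal projection of $\sum_ia_i\zeta_i$ onto $\operatorname{span}\{\zeta_i:i\in S\}$. Then $u:=A(a-\Pi a)$ satisfies

$$\|u\|_2^2+N^{-1}|a-\Pi a|_2^2\le4|a|_2^2/n .$$

Since $\|u\|_\infty\le|a-\Pi a|_2$, Hölder's inequality gives $\|u\|_r\le2N^{1/2-1/\bar r}n^{-1/2}|a|_2$. Undoing the scaling proves (ii). ∎

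We can now prove our result for fixed knots.

**Theorem 2.2.** *Let $\phi\in\Phi$ and $n\ge2$.*

(i) *There are knots $t_1,\dots,t_n$ such that, for all $h\in U_s$,*

$$\inf_{c_j}\Big\|Kh-\sum_{j=1}^nc_j\phi(\cdot,t_j)\Big\|_{W^{m,r}(\Omega)}\le Cn^{-\frac kp-\bar\gamma}(\log n)^3.$$

*The logarithmic factor can be omitted if (13) holds.*

(ii) *If $q\ge2$ and $k/p>1/2-1/r$, there are knots $t_j$ and linear functionals $c_j$ such that, for all $h\in U_2$,*

$$\Big\|Kh-\sum_{j=1}^nc_j(h)\phi(\cdot,t_j)\Big\|_{W^{m,r}(\Omega)}\le Cn^{-\frac kp-\frac1{\bar r}}.$$

*Proof.* Let $I_l$ be the continuous piecewise polynomial interpolation on $\mathcal D_l$, and let $I_{-1}:=0$. Denote its $N_l=(k2^l+1)^p$ nodes by $t_{l,i}$ and its nodal basis functions by $\psi_{l,i}$. Put

$$\xi_{l,i}:=(\phi-I_{l-1}\phi)(\cdot,t_{l,i}),\qquad a_{l,i}:=\int_P\psi_{l,i}\,dh,\qquad g_l:=\sum_ia_{l,i}\xi_{l,i}.$$

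Each $\xi_{l,i}$ is a network with at most $C$ knots. Since $I_lI_{l-1}=I_{l-1}$, we have $(I_l-I_{l-1})\phi=\sum_i\xi_{l,i}\psi_{l,i}$. By (5), $I_l\phi\to\phi$ in $X$ uniformly in $t$, so $Kh=\sum_{l\ge0}g_l$. Moreover,

$$\big\||\xi_l|_q\big\|_r\le CN_l^{-\eta},\qquad|a_l|_s\le CN_l^{-1/s'}. \tag{14}$$

The first estimate follows from (5). The second holds because the $\psi_{l,i}$ are uniformly bounded, and their supports have bounded overlap and volume at most $C/N_l$.

Let $1\le n_l\le N_l$. By Proposition 2.1 and (14), there are $Cn_l$ knots, independent of $h$, with which $g_l$ can be approximated up to an error

$$CN_l^{-\beta_1}n_l^{-\beta_2}\Lambda_l^3. \tag{15}$$

In case (i), $\beta_1=\eta$, $\beta_2=1/q+\bar\gamma$, and $\Lambda_l$ is the logarithm from the proposition. In case (ii), $\beta_1=k/p-1/2+1/\bar r$, $\beta_2=1/2$, $\Lambda_l=1$, and the coefficients are linear in $h$. In both cases $\beta_1>0$ and $\beta_2\ge0$.

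Omitting $g_l$ altogether costs at most $CN_l^{-\beta_1}$. In case (i) this follows from $|a_l|_1\le C$. In case (ii) it follows from $\|g_l\|_r\le\||\xi_l|_2\|_r\,|a_l|_2\le CN_l^{-k/p}$.

Choose $L$ with $2^{pL}\le n<2^{p(L+1)}$ and $\delta>0$ with $\delta\beta_2<\beta_1$. We keep $g_0,\dots,g_L$ exactly. For $j\ge1$ we use $n_{L+j}:=\lfloor2^{p(L-\delta j)}\rfloor$, omitting the level if this number is zero. Altogether at most $Cn$ knots are needed. By (15) the total error is at most

$$C2^{-pL(\beta_1+\beta_2)}\sum_{j\ge1}2^{-pj(\beta_1-\delta\beta_2)}\Lambda_{L+j}^3,$$

where $\Lambda_l:=1$ for omitted levels. We always have $\Lambda_{L+j}\le C(L+j)$. Under (13), and in case (ii), we have $\Lambda_{L+j}\le Cj$. This proves both assertions. ∎

*Remark 2.2.* Several tools above come from earlier work. The correction procedure in Lemma 2.1 is the disambiguation argument of Alon, Hanneke, Holzman, and Moran [1]. Lemma 2.2 is essentially known (cf. [5, 8]), and its proof is the lower barrier argument of [2]. In Lemma 2.3, the scheme of a random selection followed by the removal of exceptional indices goes back to Bourgain and Tzafriri [4]. We combine it with an exhaustion argument of Maurey–Nikishin type for two norms at once and with real interpolation. The distribution of the knots over the levels follows Maiorov [14].

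The proofs also give the following extensions.

- The space $Y$ enters only through (5), and any fixed interpolation degree may be used. Hence Theorems 2.1 and 2.2 hold for real $k>p/q$ and every normed space $Y\subset C(P)$ satisfying (5).
- Suppose that $t\mapsto\phi(\cdot,t)\in H^m(\Omega)$ is Hölder continuous of order $k\in(0,1]$, as in [6, Theorem 2.1]. With multilinear interpolation, $I_l\phi\to\phi$ uniformly and (14) holds for $q=r=2$, even if $\eta\le0$. Since case (ii) needs only $\beta_1=k/p>0$, it gives the rate $n^{-1/2-k/p}$ for all $h\in L^2(P)$, with fixed knots and linear coefficients.

## 3. OPTIMALITY OF THE RATES

We now show that none of the exponents in Section 2 can be improved. The lower bounds require no restriction on the size of the coefficients.

**Theorem 3.1.** *Let $k\in\mathbb N$, $1\le q,r,s\le\infty$, $k>p/q$, and $n\ge2$.*

(i) $E_n^{\rm free}\asymp n^{-k/p-\gamma}$.

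(ii) $cn^{-k/p-\bar\gamma}\le E_n^{\rm fix}\le Cn^{-k/p-\bar\gamma}(\log n)^3$. *If (13) holds, then $E_n^{\rm fix}\asymp n^{-k/p-\bar\gamma}$.*

(iii) *If $q,s\ge2$ and $k/p>1/2-1/r$, then $E_n^{\rm lin}\asymp n^{-k/p-1/\bar r}$.*

(iv) *If $2<r<\infty$, $q\ge r$, and $r'<s\le2$, then $E_n^{\rm fix}\ge cn^{-k/p-\bar\gamma}(\log n)^{1/s'-1/r}$.*

*Proof.* The upper bounds are Theorems 2.1 and 2.2. For the lower bounds, let $l$ be minimal with $N:=2^{lp}\ge2n$, and write $\mathcal D_l=\{Q_1,\dots,Q_N\}$. Fix $\psi\in C_c^\infty((0,1)^p)$ with integral one, and let $\psi_i$ be its translated and dilated copy on $Q_i$. Then

$$\int_P\psi_i=\frac1N,\qquad\Big\|\sum_ib_i\psi_i\Big\|_Y\le CN^{k/p-1/q}|b|_q.$$

Let $A$ be an $M\times N$ matrix whose rows have $\ell^q$-norm at most $N^{1/q}$. Choose $\chi_1,\dots,\chi_M\in C_c^\infty(\Omega)$ with disjoint supports and $\|\chi_\nu\|_X=M^{-1/r}$, so that

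$$\Big\|\sum_\nu w_\nu\chi_\nu\Big\|_X=M^{-1/r}|w|_r=:\|w\|_{(r)}.$$

For a sufficiently small constant $c_0$, the kernel

$$\phi(x,t):=c_0N^{-k/p}\sum_{\nu,i}A_{\nu i}\chi_\nu(x)\psi_i(t)$$

belongs to $\Phi$. The function $h=\sum_ia_i1_{Q_i}$ belongs to $U_s$ if $|a|_s\le N^{1/s}$.

For any $n$ knots, the set $T$ of indices $i$ such that $Q_i$ contains no knot has at least $N/2$ elements. Every network with these knots satisfies

$$\|Kh-f_n\|_X=c_0N^{-k/p-1}\|Aa-w\|_{(r)}, \tag{16}$$

where $w$ is a combination of the columns of $A$ with indices outside $T$. We use three matrices.

First, let the rows of $A$ be all $2^N$ sign vectors. Averaging over the signs outside $T$ gives $\|Aa-w\|_{(r)}\ge\|\sum_{i\in T}a_i\varepsilon_i\|_{L^r}$. For $a=(1,\dots,1)$ this is at least $cN^{1/2}$, and at least $N/2$ if $r=\infty$. For $a=N^{1/s}e_i$ with $i\in T$, it is $N^{1/s}$.

Second, let $A=N^{1/q}\operatorname{Id}$. The same two vectors $a$ give the lower bounds $N^{1/q}/2$ and $N^{1/s+1/q-1/r}$.

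The vector $(1,\dots,1)$ does not depend on the knots, so (16) proves (i). The vectors $N^{1/s}e_i$ give $E_n^{\rm fix}\ge cn^{-k/p-\gamma_*}$. Together with $E_n^{\rm fix}\ge E_n^{\rm free}$, this proves (ii).

Third, index rows and columns by $\mathbb F_2^{lp}$ and let $A_{\nu i}=(-1)^{\nu\cdot i}$. The columns are orthogonal. If the coefficients are linear in $h$, then $Aa-w=\tilde Aa$ for some matrix $\tilde A$, and orthogonality gives

$$\sum_\nu\tilde A_{\nu i}A_{\nu i}=N,\qquad i\in T.$$

Hence $\sum_{\nu,i}|\tilde A_{\nu i}|\ge N^2/2$, and some row of $\tilde A$ has $\ell^1$-norm at least $N/2$. If $a$ is the sign pattern of this row, then $\|\tilde Aa\|_{(r)}\ge N^{1-1/r}/2$. Thus $E_n^{\rm lin}\ge cn^{-k/p-1/r}$. Together with $E_n^{\rm lin}\ge E_n^{\rm free}$, this proves (iii).

For (iv) we keep this matrix and adapt an example due to Bourgain and Rodríguez-Piazza. By [9, Lemma 4], a set containing at least half of $\mathbb F_2^D$, $D\ge2$, contains a coset of a subgroup with at least $D/3$ elements. Let $H\subset T$ be such a coset, with $D=lp$.

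The vector $g:=A1_H$ has modulus $|H|$ on a fraction $1/|H|$ of the rows and vanishes elsewhere. Hence $\|g\|_{(r')}=|H|^{1/r}$. It is orthogonal to $w$. For $a=(N/|H|)^{1/s}1_H$, Hölder's inequality yields

$$\|Aa-w\|_{(r)}\ge\frac{N^{-1}g^TAa}{\|g\|_{(r')}}=N^{1/s}|H|^{1/s'-1/r}.$$

In the range of (iv) we have $\bar\gamma=1/s'>1/r$, so the assertion follows from (16). ∎

*Remark 3.1.* The kernels above depend on $n$, but the rates cannot be improved for individual kernels either. Given positive numbers $\delta_n\to0$, choose $n_j$ with $\delta_{n_j}\le4^{-j}$. Construct the kernels $\phi_j$ for $n=n_j$ on disjoint balls in $\Omega$. Restriction to these balls shows that the error for $\phi=\sum_{j\ge1}2^{-j}\phi_j$ is not $\mathcal O(\delta_n)$ times the stated lower bound. In (i) this happens for the single function $f=K1$.

It is also essential that the knots are adapted to $\phi$. For knots prescribed in advance, take $M=1$, let $A$ be the indicator of $T$, and let $h=1$. Then (16) shows that nothing better than (3) holds.

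Outside condition (13) we have not determined the exact power of the logarithm in $E_n^{\rm fix}$.

## 4. APPLICATIONS TO PERCEPTRONS

Let $\Omega$ be bounded, let $P\subset\mathbb R^{d+1}$ be a compact rectangle, and let

$$\phi(x,a,b)=\sigma(a^Tx+b),\qquad\text{so that}\qquad\partial_x^\alpha\phi=a^\alpha\sigma^{(|\alpha|)}(a^Tx+b).$$

In both examples $1\le r<\infty$.

**Example 4.1.** Let $\sigma\in H^{k+m}_{\rm loc}(\mathbb R)$ with $k>(d+1)/2$. Integrating first with respect to $b$, we see that $\partial_x^\alpha\phi(x,\cdot)$ is bounded in $H^k(P)$, uniformly for $x\in\Omega$ and $|\alpha|\le m$. For every $f$ of the form (2), Theorem 2.1 gives

$$\inf_{c_j,a_j,b_j}\|f-f_n\|_{W^{m,r}(\Omega)}=\mathcal O\big(n^{-\frac12-\frac k{d+1}}\big).$$

By Theorem 2.2, one choice of the inner weights $(a_j,b_j)$ achieves this rate for all $h\in L^{\bar r}(P)$. Finding the outer weights is then a convex problem.

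**Example 4.2.** Consider the sigmoidal functions of [6, Section 3]. Here $\sigma\in C^{\kappa,1}(\mathbb R)$ equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and is a polynomial of degree $2\kappa+1$ in between. Let $m\le\kappa$ and $\kappa+1-m>d/2$.

We interpolate with degree $2\kappa+1$. Then $\rho_Q(\partial_x^\alpha\phi(x,\cdot))$ vanishes unless $\overline Q$ meets one of the hyperplanes $a^Tx+b=\pm1$. There are $\mathcal O(2^{ld})$ such cubes in $\mathcal D_l$, and on each of them the error is $\mathcal O(2^{-l(\kappa+1-m)})$, uniformly in $x$. Hence (5) holds with $q=2$ and $k=\kappa+\frac32-m$. By Remark 2.2,

$$\inf_{c_j,a_j,b_j}\|f-f_n\|_{W^{m,r}(\Omega)}=\mathcal O\big(n^{-\frac12-\frac{\kappa+3/2-m}{d+1}}\big) \tag{17}$$

for every measure $h$. The inner weights can again be fixed if $h\in L^{\bar r}(P)$.

*Remark 4.1.* For the networks of Example 4.2, the exponent obtained in [6] is $(\kappa+1-m)/(d+1)$, for $h\in L^2(P)$ and $\kappa+1-m>(d+1)/2$. As a map into $W^{m,r}(\Omega)$, this kernel has Hölder smoothness $\kappa+1-m+1/r$. For $r\ge2$ the theorem of [18] therefore gives the exponent

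$$\frac12+\frac{\kappa+1-m+1/r}{d+1},$$

and (17) is better for every $r>2$. Theorem 3.1 concerns the whole class $\Phi$, so we do not claim that (17) is optimal for this particular $\sigma$. Special activation functions may also admit a gain in the uniform norm, as powers of the ReLU function do [17].
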